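# Computing the Statistician: Polynomial-Time Maximum Likelihood for the Number of Distinct Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (PVLDB 2022) proposed to estimate the number of distinct values (NDV) in an $N$-row column by maximum likelihood. Their likelihood averages the probability of an $n$-row sample over all frequency profiles with a given NDV. There can be $e^{\Theta(\sqrt N)}$ such profiles, and they trained a neural network as a substitute for solving the problem.

We show that the problem can be solved. A randomized algorithm approximates the entire likelihood function within a factor $1\pm\varepsilon$ in time polynomial in $n$, $\log N$ and $1/\varepsilon$. We also determine when the resulting estimator works. On every column its additive error is at most $10N^{1-n/(8N)}$ with high probability, which gives the optimal sample complexity throughout the sublinear regime. In ratio error it has a sharp threshold: at a fixed sampling rate, it is uniformly consistent exactly when the NDV grows faster than $\sqrt N$. The method also samples from the posterior over all profiles in time polynomial in $N$, which yields estimators for entropy and distance to uniformity.

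## 1 Introduction

Query optimizers and data profilers need the NDV of columns that they cannot afford to scan, so they estimate it from a sample. Most estimators used for this purpose rest on an assumption about the shape of the data.

Wu et al. [20] proposed a likelihood that favors no shape. For each candidate $D$, it gives equal weight to every way of splitting $N$ rows among $D$ unlabeled values and averages the probability of the observed sample. The maximizer is their maximum likelihood estimator (MLE). They judged it hard to compute even approximately, and designed synthetic training data so that a network would imitate it.

Their program leaves three questions open. Can the MLE be computed? Is it accurate on arbitrary columns? Does a small training loss force a model to agree with it? We answer all three.

### Removing the Factorials: a Toy Example

Let $N=4$ and $D=2$, and suppose that two sampled rows hold different values. The possible frequencies are $\{1,3\}$ and $\{2,2\}$, so the likelihood is $\frac12(\frac36+\frac46)=\frac{14}{24}$.

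We can instead sum over the *ordered* frequencies $(1,3)$, $(3,1)$ and $(2,2)$. The numerator becomes $1\cdot3+3\cdot1+2\cdot2\cdot2!=14$. In general, $m$ values that share a frequency contribute a factor $m!$. These factorials couple the values, and without them the sum has a closed form.

Since $m!=\int_0^\infty x^me^{-x}dx$, one continuous variable per frequency removes the coupling, and the resulting integrand is log-concave. Two difficulties remain. The frequencies must sum to exactly $N$, and the integral has $N$ dimensions, which is too many for an algorithm that should run in time polynomial in the sample size.

### Our Contributions and Solution Overview

- *Computing the MLE.* We approximate the likelihood at all $D$ simultaneously, to any relative precision, in time polynomial in $n$ and $\log N$ (Theorem 1). We know of no earlier algorithm that is polynomial even in $N$. The key step uses an isoperimetric inequality to impose the exact population size (Lemma 1).
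- *A workload-agnostic guarantee.* The MLE reaches additive error $\varepsilon N$ on every column from $O(N\log(1/\varepsilon)/\log N)$ rows (Theorem 2). This matches the known lower bound.
- *A sharp threshold.* Uniform consistency in ratio error holds if and only if $D/\sqrt N\to\infty$. Below the threshold, the ratio error can approach $N/n$ (Theorem 3).
- *Limits of training.* Samples from a column in which every value occurs twice have probability $e^{-\Omega(\sqrt N)}$ under the idealized training distribution of [20]. The training loss therefore says almost nothing about a model's output on them (Proposition 6).
- *Other properties.* A single posterior sample estimates any symmetric property that admits a sufficiently reliable estimator (Proposition 7). This covers the two properties that [20] left for future work.

### Related Work

**Sample-based NDV estimation.** Charikar et al. [6] found the optimal order of the worst-case ratio error. Valiant and Valiant [19] and Wu and Yang [21] found optimal sample sizes for additive error, using estimators built for that purpose. Hill [10] studied the uniform prior on ordered frequencies, which has no factorial coupling.

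**Likelihood-based and learned estimators.** Profile maximum likelihood (PML) maximizes over populations instead of averaging. Acharya et al. [1] proved its sample optimality by counting integer partitions, and Theorem 2 and Proposition 7 adapt their argument. Anari et al. [2] approximate the PML objective within a factor $e^{O(\sqrt n\log n)}$, and Charikar et al. [7] give an efficient variant with stronger statistical guarantees. Cannella et al. [5] analyze training on synthetic data for a different task, Poisson empirical Bayes.

**Counting.** We take from Barvinok [4] the idea of using exponential variables to turn a sum with factorial weights into a log-concave integral. For large populations we use the independent geometric model of Fristedt [9]. Lemma 4 is a ratio form of Szekeres's asymptotics [18], proved by a local limit argument as in Romik [16]. Proposition 3 is a weighted version of an estimate of Erdős and Lehner [8].

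### Paper Organization

Section 2 defines the problem. Section 3 states the main theorem, and Section 4 develops the algorithm. Section 5 studies accuracy. The proofs are in the Appendix.

## 2 Preliminaries

**Frequency and profile.** A column has $N$ rows and $D$ distinct values. Value $v$ has frequency $N_v$. The profile $F$ records the number $F_j$ of values with frequency $j$.

We sample $n\ge1$ rows uniformly without replacement and write $r=n/N$. The sample has $d$ distinct values, with frequencies $k_1,\dots,k_d$ and profile $f$. Counting subsets of rows gives

$$\mathbb P(f\mid F)=\frac1{\binom Nn\prod_kf_k!}\sum_{v_1,\dots,v_d\text{ distinct}}\ \prod_{i=1}^d\binom{N_{v_i}}{k_i}.\tag{1}$$

**Partitions.** Let $\mathcal F(D,N)$ be the set of profiles with $N$ rows and $D$ values, and let $p(N,D)$ be its size. Then $p(N,D)=\bar p(N-D,D)$, where $\bar p(M,D)$ counts partitions of $M$ into at most $D$ parts. We set $\bar p=0$ when an argument is negative. The total number of partitions satisfies $e^{\Omega(\sqrt N)}\le p(N)\le e^{3\sqrt N}$. Logarithms are natural, and $(N)_m$ is the falling factorial.

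### 2.1 The MLE Formulation

Equation (1) of [20] defines the MLE as a maximizer of

$$L(D)=L_N(D;f)=\frac1{p(N,D)}\sum_{F\in\mathcal F(D,N)}\mathbb P(f\mid F).\tag{2}$$

We call $\hat D$ an *approximate MLE* if $L(\hat D)\ge\frac12\max_DL(D)$. The ratio error is $\operatorname{error}(\hat D,D)=\max\{\hat D/D,D/\hat D\}$.

### 2.2 Existing Tools

**Fact 1** ([3, 13]). Let $V$ be a concave, $\Lambda$-Lipschitz function on a cube in $\mathbb R^N$ of side $\ell\ge1$, given by an evaluation oracle. In time polynomial in $N,\ell,\Lambda,1/\xi,\log(1/\delta)$, one can estimate $\int e^V$ within a factor $1\pm\xi$ with probability $1-\delta$. In the same time, one can sample within total variation distance $\xi$ of the density proportional to $e^V$.

**Fact 2** ([12]). Let $\nu$ be a finite measure with a log-concave density on a convex body $\mathcal K$. For every measurable partition $\mathcal K=A_0\cup A_1\cup A_2$,

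$$\nu(A_2)\ge\frac{\operatorname{dist}(A_0,A_1)}{\operatorname{diam}\mathcal K}\min\{\nu(A_0),\nu(A_1)\}.$$

**Fact 3.** An event is at most $N+1$ times as likely under our sampling as under *Bernoulli sampling*, which keeps each row independently with probability $r$. Indeed, our sampling is Bernoulli sampling conditioned on its most likely size.

### 2.3 Negative Results

For $n\le N/2$, every estimator has ratio error $\Omega(\sqrt{N/n})$ with constant probability on some column. The estimator GEE matches this order [6].

For additive error $\Delta$ with $N^{0.51}\le\Delta\le cN$, where $c$ is a small constant, the optimal number of draws with replacement is $\Theta\big(\frac N{\log N}\log\frac N\Delta\big)$. The same holds without replacement when this number is $o(N)$ [21].

## 3 Overview of the Algorithm

**Theorem 1.** *There is a randomized algorithm that, given $f$, $N$ and $\varepsilon,\delta\in(0,1)$, runs in time polynomial in $n$, $\log N$, $1/\varepsilon$ and $\log(1/\delta)$. It outputs a piecewise constant function $\hat L$ such that, with probability at least $1-\delta$,*

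$$(1-\varepsilon)L(D)\le\hat L(D)\le(1+\varepsilon)L(D)\qquad\text{for all }D\in\{1,\dots,N\}.$$

A maximizer of $\hat L$ therefore has likelihood at least $(1-2\varepsilon)\max_DL(D)$. The theorem holds for every sample profile, however unlikely.

Fix a large absolute constant $C_0$ and put

$$q=\lceil C_0(n+\log N)/\varepsilon\rceil,\qquad Q=q^{25},\qquad M=N-D.$$

Thus $M$ is the number of duplicate rows. The algorithm distinguishes four cases.

| Case | Method |
|---|---|
| $N\le Q^5$ | Log-concave integration (Proposition 2) |
| $N>Q^5$ and $D\le Q$ | Closed form (Proposition 3) |
| $N>Q^5$ and $M\le Q$ | Exact reduction (6) to $2M$ rows |
| $N>Q^5$ and $D,M>Q$ | Closed form on a grid (Proposition 5) |

We have not optimized the exponents, and we do not claim that the algorithm is practical as stated.

## 4 Computing the Likelihood

### 4.1 Small Populations

The likelihood vanishes unless $d\le D\le N-n+d$, and $L(1)$ is the indicator of $d=1$. Assume that $D\ge2$ lies in this range. Set $k_i=0$ for $d<i\le D$.

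For $J\in\{1,\dots,N\}^D$, let $|J|=\sum_iJ_i$ and let $F_j(J)$ count the coordinates equal to $j$. Define

$$w(J)=\prod_{i=1}^D\binom{J_i}{k_i}\prod_jF_j(J)!,\qquad Z_N=\sum_{|J|=N}w(J).$$

Each tuple in (1) extends in $(D-d)!$ ways to an ordering of all the values. Each $J$ with profile $F$ comes from $\prod_jF_j!$ orderings. Hence

$$L(D)=\frac{Z_N}{p(N,D)\binom Nn(D-d)!\prod_kf_k!}.\tag{3}$$

**A log-concave representation.** We relax the constraint $|J|=N$ by an exponential tilt $z\in\mathbb R$. Writing each factorial as an integral gives

$$Z(z):=\sum_Jw(J)e^{z|J|}=\int_{\mathbb R_+^N}e^{-\sum_jX_j}\prod_{i=1}^D\Big(\sum_{j=1}^N\binom j{k_i}e^{zj}X_j\Big)dX.\tag{4}$$

Expanding the product and normalizing defines a joint law $\mathbb P_z$ of $(J,X)$ with three properties.

1. The density of $X$ is log-concave, since it is an exponential times a product of positive linear forms.
2. Given $J$, the $X_j$ are independent Gamma variables with shape $F_j(J)+1$ and scale $1$.
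3. Given $X$, the $J_i$ are independent, with probabilities $p_i(j)\propto\binom j{k_i}e^{zj}X_j$.

**Restoring the population size.** We have $Z_N=e^{-zN}Z(z)\,\mathbb P_z(|J|=N)$, so we need a tilt for which the last factor is not too small. Centering $|J|$ at $N$ is not obviously enough. The factorials make the coordinates attract each other, and $|J|$ might jump between two phases on either side of $N$. The next lemma rules this out.

**Lemma 1.** *If $\frac14\le\mathbb P_z(|J|>N)\le\frac34$, then $\mathbb P_z(|J|=N)\ge cN^{-9}$ for an absolute constant $c>0$.*

Bisection finds such a tilt, and rejection sampling then enforces the constraint.

**Proposition 2.** *In time polynomial in $N$, $1/\varepsilon$ and $\log(1/\delta)$, one can estimate $L(D)$ within a factor $1\pm\varepsilon$ with probability $1-\delta$. One can also sample, within total variation distance $\varepsilon$, from the law on all $N$-row profiles that is proportional to $\mathbb P(f\mid F)$.*

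### 4.2 Large Populations

**Few distinct values.** When $D$ is small, equal frequencies are rare even after weighting by the sample. We recover the likelihood of Hill's model [10].

**Proposition 3.** *If $N>Q^5$ and $d\le D\le Q$, then*

$$L(D)=\big(1+O(1/Q)\big)\frac{(D)_d\binom{N+d-1}{n+D-1}}{\binom{N-1}{D-1}\binom Nn\prod_kf_k!}.\tag{5}$$

**Few duplicates.** Suppose $2M\le N$. At most $M$ values are repeated, so at least $D-M=N-2M$ values occur once. Deleting $N-2M$ of them is a bijection from $\mathcal F(D,N)$ to $\mathcal F(M,2M)$. Conditioning on the number $t$ of deleted rows in the sample gives

$$L_N(D;f)=\sum_{t=\max(0,n-2M)}^{f_1}\frac{\binom{N-2M}t\binom{2M}{n-t}}{\binom Nn}\,L_{2M}(M;f^{(t)}).\tag{6}$$

Here $f^{(t)}$ is $f$ with $f_1$ reduced by $t$, and the empty sample has likelihood $1$.

**Many of both.** Let $h(u)=u/(e^u-1)$ and $I(v)=\int_0^vh(u)\,du$. Define $\theta>0$, $y$ and $B$ by

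$$\theta^2M=I(\theta D),\qquad y=1-e^{-\theta D},\qquad B=\min\{D,1/\theta\}.\tag{7}$$

The solution is unique because $I(\theta D)/\theta^2$ decreases from $\infty$ to $0$. Since $I(v)=\Theta(\min\{v,1\})$, we have

$$M=\Theta(B/\theta),\qquad B=\Theta(\min\{D,\sqrt M\}),\qquad y\le\theta B.\tag{8}$$

We first measure the effect of deleting a few parts from a partition. Put $R(a,b)=\bar p(M-a,D-b)/\bar p(M,D)$.

**Lemma 4.** *Suppose $B$ exceeds both $\log^2N$ and a large absolute constant. For all integers $a$ and $0\le b\le B^{1/4}$,*

$$R(a,b)\le\big(1+O(B^{-1/2})\big)e^{-\theta a}y^b.$$

*If also $|a|\le B^{1/4}/\theta$, then $R(a,b)=\big(1+O(B^{-1/2})\big)e^{-\theta a}y^b$.*

The upper bound for all $a$ matters because a frequent value in the sample can make rare partitions dominate (2). The lemma shows that the observed values still contribute almost independently.

**Proposition 5.** *Let $\mu_1=N$, and for $k\ge2$ let $\mu_k=\theta^{-k-1}\sum_{t\ge1}y^t/t^{k+1}$. If $D,M>Q$, then*

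$$L(D)=\big(1+O(n/q)\big)\binom Nn^{-1}\prod_k\frac{\mu_k^{f_k}}{f_k!}.\tag{9}$$

Appendices 7.1–7.6 prove these statements and Theorem 1.

## 5 Accuracy of the MLE

### 5.1 A Guarantee for Every Column

**Theorem 2.** *For every column and every $n$, with probability at least $1-e^{-\sqrt N}$, every approximate MLE $\hat D$ satisfies*

$$|\hat D-D|\le10N^{1-r/8}\qquad\text{and}\qquad1-\frac1{\operatorname{error}(\hat D,D)}\le10\Big(\frac{\sqrt N}D\Big)^{r/4}.$$

Thus $8N\log(10/\varepsilon)/\log N$ rows suffice for additive error $\varepsilon N$. For $\varepsilon$ below a small constant, Section 2.3 shows that this is optimal up to a constant factor whenever it is $o(N)$. The MLE reaches this bound without a tuning parameter.

### 5.2 A Threshold for Ratio Error

The term $\sqrt N$ in Theorem 2 is necessary. Let $\mathbf C_D$ be the $N$-row column with $D-1$ values that occur once and one value that fills the other rows.

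**Theorem 3.** *Fix $r_0\in(0,1)$, let $n=\lfloor r_0N\rfloor$, and let $\hat D$ be any rule that returns an approximate MLE.*

*(a) Let $D_N\le N$ be any sequence. The ratio error tends to $1$ in probability, uniformly over columns with at least $D_N$ distinct values, if and only if $D_N/\sqrt N\to\infty$.*

*(b) For fixed $D$ and all large $N$, every sample from $\mathbf C_D$ gives $\hat D=d$.*

In (b), $d$ is close to $r_0D$ when $D$ is large. The ratio error then approaches $N/n$, the square of the order achieved by GEE. The proof traces this failure to the division by $p(N,D)$ in (2). While $D=O(\sqrt N)$, that division penalizes each additional value by at least a constant factor.

### 5.3 What Training Can Certify

The derivation in [20] asks for training profiles that are uniform on $\mathcal F(D,N)$ given $N$ and $D$. Such data almost never resembles some very simple columns.

**Proposition 6.** *Fix $r_0\in(0,1)$, and let $N$ be even and $n=\lfloor r_0N\rfloor$. There is a set $\mathcal E$ of sample profiles with the following properties. It has probability $1-e^{-\Omega(N)}$ when every value occurs exactly twice. It has probability $e^{-\Omega(\sqrt N)}$ when $F$ is uniform on $\mathcal F(D,N)$, uniformly in $D$.*

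A model's outputs on $\mathcal E$ can therefore be changed arbitrarily within $[1,N]$ while its expected squared log loss changes by only $e^{-\Omega(\sqrt N)}$. The MLE, in contrast, is accurate on this column by Theorem 2. The proposition concerns the idealized distribution only. The released model of [20] was trained on data augmented with blocks of equally frequent values.

### 5.4 Other Properties

**Proposition 7.** *Let $\Psi$ be a real function of the profile. Suppose that some estimator, possibly randomized, recovers $\Psi(F)$ from $f$ within $\Delta$, with failure probability at most $\delta$ on every $N$-row column. Draw $\hat F$ with probability proportional to $\mathbb P(f\mid\hat F)$. Then, on every column,*

$$\mathbb P\big(|\Psi(\hat F)-\Psi(F)|>2\Delta\big)\le(1+e^{3\sqrt N})\delta.$$

Consider entropy, or distance to the uniform distribution on a given domain of $N$ values. For fixed $\Delta$ and large $N$, both can be estimated from the profile of $O(N/\log N)$ independent draws with $\delta\le\exp(-N^{0.9})$ [1]. Independent draws can be simulated from a sample without replacement. So one run of the sampler in Proposition 2 estimates both properties from $O(N/\log N)$ rows, without being told which property is wanted.

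## 6 Conclusion and Future Work

The likelihood of Wu et al. can be approximated to any relative precision in time polynomial in the sample size and $\log N$. Its maximizer is sample-optimal for additive error, and it is uniformly consistent in ratio error exactly when $D\gg\sqrt N$.

Three questions remain. The first is to find a practical sampler. The second is whether the MLE attains the sharp minimax exponent at a fixed sampling rate [15], since Theorem 2 loses a constant factor in the exponent. The third is whether removing the division by $p(N,D)$ gives consistency whenever $D\to\infty$.

## 7 Appendix

### 7.1 Proof of Lemma 1

For $\xi\in(0,1)$, let $\mathcal K_\xi=[\xi/(2N),\,4N/\xi]^N$. By property 2, $\mathbb P_z(X_j<u)\le u$ and $\mathbb E\sum_jX_j=N+D\le2N$. A union bound and Markov's inequality give

$$\mathbb P_z(X\in\mathcal K_\xi)\ge1-\xi\quad\text{for every }z.\tag{10}$$

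Write $\mathcal K=\mathcal K_{0.01}=[\alpha,\beta]^N$, so that $\beta/\alpha=O(N^2)$. Let $g(X)=\mathbb P_z(|J|>N\mid X)$. Split $\mathcal K$ into $A_0=\{g\le0.05\}$, $A_1=\{g\ge0.95\}$ and the remainder $A_2$.

**The set $A_2$ has probability $\Omega(N^{-7/2})$.** We may assume that its probability is below $0.1$. Since $\frac14\le\mathbb Eg\le\frac34$, each of $A_0$ and $A_1$ then has probability at least $0.25-0.01-0.1-0.05=0.09$.

Suppose $X,X'\in\mathcal K$ are within distance $\alpha/(2N)$. Their coordinates differ by factors of at most $e^{1/(2N)}$. Each $p_i(j)$ then changes by a factor of at most $e^{1/N}$, so $g(X)\le e\,g(X')$. Thus $\operatorname{dist}(A_0,A_1)\ge\alpha/(2N)$. Since $\operatorname{diam}\mathcal K\le\beta\sqrt N$, Fact 2 proves the claim.

**For $X\in A_2$, we have $\mathbb P_z(|J|=N\mid X)=\Omega(N^{-5})$.** The sequence $\binom j{k_i}e^{zj}$ is unimodal in $j$, because its successive ratios are nonincreasing on its support. Hence, for $u\le j<v$,

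$$p_i(u)p_i(v)\le\min\{p_i(u),p_i(v)\}\le(\beta/\alpha)\,p_i(j).\tag{11}$$

Draw $J$ and $J'$ independently given $X$. The event $|J|\le N<|J'|$ has probability $g(1-g)\ge0.04$. Replace the coordinates of $J$ by those of $J'$ one at a time, and put $T_i=\sum_{l<i}J'_l+\sum_{l>i}J_l$. On this event, some step $i$ has $J_i\le N-T_i<J'_i$.

Given $X$, the variable $T_i$ is independent of $(J_i,J_i')$ and is distributed as $|J|-J_i$. Summing (11) over $u$, $v$ and $i$ gives

$$0.04\le\sum_{i=1}^DN^2\frac\beta\alpha\,\mathbb E[p_i(N-T_i)\mid X]=DN^2\frac\beta\alpha\,\mathbb P_z(|J|=N\mid X).$$

Multiplying the two bounds proves the lemma. ∎

### 7.2 Proof of Proposition 2

On $\mathcal K_\xi$, the logarithm of the integrand in (4) has partial derivatives bounded by $1+2N^2/\xi$. By (10) and Fact 1, we can estimate $Z(z)$ within a factor $1\pm O(\xi)$. By property 3, we can also sample $J$ within total variation distance $O(\xi)$. Both take time polynomial in $N$, $1/\xi$ and $|z|$.

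Let $G(z)=\mathbb P_z(|J|>N)$. Its derivative is the covariance of an indicator with $|J|$, so $|G'|\le N^2$.

The weights $w(J)$ are nonnegative integers with sum at most $N^{3N}$. The vector with $J_i=\max\{k_i,1\}$ has positive weight and $|J|\le N$. The vector $(N,\dots,N)$ has positive weight and $|J|>N$. So, for $z_0=3N\log N+3$, we have $G(-z_0)<0.1$ and $G(z_0)>0.9$.

Bisect $[-z_0,z_0]$, estimating $G$ at each midpoint within $0.05$. Stop when the estimate lies in $[0.3,0.7]$. Until then we maintain $G<0.35$ at the left endpoint and $G>0.65$ at the right endpoint, so the interval has length at least $0.3/N^2$. The search therefore stops after $O(\log N)$ steps, at a point where Lemma 1 applies.

Take $\xi$ to be a small multiple of $\varepsilon N^{-9}$. Polynomially many samples then estimate $\mathbb P_z(|J|=N)$ within a factor $1\pm\varepsilon/3$. This gives $Z_N$. We compute $p(N,D)$ by dynamic programming and obtain $L(D)$ from (3). Taking medians of repetitions reduces the failure probability to $\delta$.

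To sample a profile, first choose $D$ with probability proportional to the estimate of $p(N,D)L(D)$. The case $D=1$ is trivial. Otherwise, draw $J$ until $|J|=N$, for at most polynomially many trials, and output $F(J)$. By the derivation of (3), the law of $F(J)$ given $|J|=N$ is proportional to $\mathbb P(f\mid F)$ on $\mathcal F(D,N)$. Running each step with error a small multiple of $\varepsilon$ completes the proof. ∎

### 7.3 Proof of Proposition 3

Put $K=n+D\le2Q$ and $\rho=K/(N+d)$. The product of the series $\sum_{j\ge1}\binom j{k_i}x^j$ over $i\le D$ is $x^{K-d}(1-x)^{-K}$. Hence

$$Z_N^\circ:=\sum_{|J|=N}\prod_i\binom{J_i}{k_i}=\binom{N+d-1}{K-1}.$$

Let the $J_i$ be independent positive integers with laws proportional to $\binom j{k_i}(1-\rho)^j$. Each is a shifted sum of geometric variables with success probability $\rho$, so all its point probabilities are at most $\rho$. By Stirling's formula,

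$$\mathbb P(|J|=N)=\rho\binom{N+d}K\rho^K(1-\rho)^{N+d-K}=\Omega(\rho/\sqrt K).$$

The product $\prod_jF_j(J)!$ counts the permutations $\tau$ of the coordinates that fix $J$. Therefore

$$Z_N/Z_N^\circ=\sum_\tau\mathbb P\big(\tau\text{ fixes }J\ \big|\ |J|=N\big).$$

Suppose $\tau$ has $c$ cycles. If $\tau$ fixes $J$ and $|J|=N$, then one coordinate from each of $c-1$ cycles determines all the others. This joint event thus has probability at most $\rho^{D-c+1}$. Using $\sum_\tau\rho^{D-c(\tau)}=\prod_{i<D}(1+i\rho)$ and treating the identity separately, we get

$$1\le Z_N/Z_N^\circ\le1+O(\sqrt K\,D^2\rho)=1+O(1/Q).$$

The same argument with $n=d=0$ gives $D!\,p(N,D)=(1+O(1/Q))\binom{N-1}{D-1}$. Substituting both estimates in (3) proves (5). ∎

### 7.4 Proof of Lemma 4

Let $G_1,G_2,\dots$ be independent, with $\mathbb P(G_s=g)=(1-e^{-\theta s})e^{-\theta sg}$ for $g\ge0$. Put $S_m=\sum_{s\le m}sG_s$ and $m=D-b$. By conjugation, $\bar p(\cdot,m)$ also counts partitions whose parts are at most $m$. Hence

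$$R(a,b)=e^{-\theta a}\prod_{s=m+1}^D(1-e^{-\theta s})\cdot\frac{\mathbb P(S_m=M-a)}{\mathbb P(S_D=M)}.\tag{12}$$

Concavity gives $(s/D)y\le1-e^{-\theta s}\le y$ for $s\le D$. So the product in (12) is $y^b(1+O(b^2/D))=y^b(1+O(B^{-1/2}))$.

**Moments.** The mean of $sG_s$ is $h(\theta s)/\theta$, and $h$ decreases from $1$. Comparing the sum with the integral in (7) gives $|\mathbb ES_m-M|\le(b+1)/\theta$.

The variance of $sG_s$ is $s^2/(4\sinh^2(\theta s/2))$. This is $\Theta(\theta^{-2})$ for $s\le1/\theta$ and $O(\theta^{-2}e^{-\theta s/2})$ for all $s$. So the variance $\sigma_m^2$ of $S_m$ is $\Theta(B/\theta^2)$, and $\sigma_m/\sigma_D=1+O(b/B)$.

**Local limit.** Let $\varphi$ be the standard normal density. We claim that

$$\sup_{t\in\mathbb Z}\Big|\sigma_m\mathbb P(S_m=t)-\varphi\Big(\frac{t-\mathbb ES_m}{\sigma_m}\Big)\Big|=O(B^{-1/2}).\tag{13}$$

Let $\psi$ be the characteristic function of $S_m-\mathbb ES_m$. Since $\sum_{l\ge1}s^3l^2e^{-\theta sl}=O(\theta^{-3}e^{-\theta s/2})$,

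$$\log\psi(\omega)=\sum_{s\le m}\sum_{l\ge1}\frac{e^{-\theta sl}}l\big(e^{i\omega sl}-1-i\omega sl\big)=-\frac{\sigma_m^2\omega^2}2+O\big(B|\omega/\theta|^3\big).$$

For a small constant $c_0$ and $|\omega|\le c_0\theta$, it follows that

$$|\psi(\omega)-e^{-\sigma_m^2\omega^2/2}|=O\big(B|\omega/\theta|^3e^{-\sigma_m^2\omega^2/4}\big).$$

The integral of the right side is $O(B^{-1/2}/\sigma_m)$.

For $c_0\theta\le|\omega|\le\pi$, we use only the factors with $s\le B'=\lfloor B/2\rfloor\le m$. They satisfy

$$|\mathbb Ee^{i\omega sG_s}|^{-2}=1+\frac{\sin^2(\omega s/2)}{\sinh^2(\theta s/2)},\qquad\sinh(\theta s/2)\le\theta s\le1.$$

If $|\omega|\le\pi/B'$, each fraction is at least $(c_0/\pi)^2$. If $|\omega|>\pi/B'$, then $\sum_{s\le B'}\cos\omega s\le\pi/(2|\omega|)\le B'/2$, so $\sum_{s\le B'}\sin^2(\omega s/2)\ge B'/4$. In both cases $|\psi(\omega)|\le e^{-\Omega(B)}$.

Since $\sigma_m=O(N)$ and $N\le e^{\sqrt B}$, this range also contributes $O(B^{-1/2}/\sigma_m)$. So does the Gaussian tail beyond $c_0\theta$. Fourier inversion now gives (13).

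**Conclusion.** By (13) and the moment bounds, $\sigma_D\mathbb P(S_D=M)=\varphi(0)+O(B^{-1/2})$. As $\varphi\le\varphi(0)$, the last fraction in (12) is at most $1+O(B^{-1/2})$ for every $a$. If $|a|\le B^{1/4}/\theta$, the argument of $\varphi$ in its numerator is $O(B^{-1/4})$, and the fraction equals $1+O(B^{-1/2})$. ∎

### 7.5 Proof of Proposition 5

By (8), $B\ge q^{12}$. So Lemma 4 applies, and $\theta\le q^{-12}$. For a list $\kappa=(\kappa_1,\dots,\kappa_l)$, define

$$\Phi(\kappa)=\mathbb E\sum_{v_1,\dots,v_l\text{ distinct}}\ \prod_i\binom{N_{v_i}}{\kappa_i},$$

where the profile is uniform on $\mathcal F(D,N)$. By (1), it suffices to prove

$$\Phi(\kappa)=\big(1+O(n/q)\big)\prod_i\mu_{\kappa_i}\tag{14}$$

for $\kappa=(k_1,\dots,k_d)$. We first prove (14) for all lists with entries at least $2$ and sum at most $n+2$.

**An exact expansion.** Suppose the chosen values have frequencies $a_i+1$, and let $m_u=|\{i:a_i=u\}|$. There are $\prod_um_u!\binom{F_{u+1}}{m_u}$ ways to choose such values. The binomial coefficient counts the positive integer vectors $(t_i)_{i:a_i=u}$ with sum at most $F_{u+1}$.

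For fixed $a$ and $t$, delete $t_i$ parts of size $a_i+1$ for each $i$. This shows that a fraction $R(\sum t_ia_i,\sum t_i)$ of the profiles contain enough parts. Therefore

$$\Phi(\kappa)=\sum_{a,t\in\mathbb Z_{\ge1}^l}\Big(\prod_um_u!\Big)\,R\Big(\sum_it_ia_i,\sum_it_i\Big)\prod_i\binom{a_i+1}{\kappa_i}.\tag{15}$$

For $k\ge2$ and $u>0$, put

$$\gamma_k(u)=\sum_{a\ge1}\binom{a+1}ke^{-ua}=\frac{e^{-u(k-1)}}{(1-e^{-u})^{k+1}}.$$

If $ku\le1$, then $\gamma_k(u)=u^{-k-1}(1+O(ku))$. For all $u$, we have $u^{k+1}\gamma_k(u)\le h(u)^{k-2}(1+u)^3e^{-u}\le4$.

**Upper bound.** The function $R$ is nonincreasing in its second argument. Replace that argument in (15) by $\sum_i\min\{t_i,q\}\le q^2$ and apply Lemma 4. This gives

$$\Phi(\kappa)\le\big(1+O(1/q)\big)\sum_a\prod_um_u!\prod_i\nu_{\kappa_i}(a_i),\qquad\nu_k(a)=\binom{a+1}k\sum_{t\ge1}e^{-\theta ta}y^{\min\{t,q\}}.$$

Use the first estimate of $\gamma_k(\theta t)$ for $t\le q$ and the second for $t>q$. Since $\mu_k\ge y\theta^{-k-1}$, we obtain $\sum_a\nu_k(a)=(1+O(1/q))\mu_k$. Each single term is small:

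$$\nu_k(a)\le\frac{2a^k}{k!}\cdot\frac y{e^{\theta a}-1}\le2y\theta^{-k}\le2\theta\mu_k.$$

Write $\prod_um_u!=\prod_i(1+|\{i'<i:a_{i'}=a_i\}|)$ and sum over $a_l,\dots,a_1$ in this order. The sum over $a_i$ is at most $(1+O(1/q)+2l\theta)\mu_{\kappa_i}$. This proves the upper bound in (14).

**Lower bound.** In (15), drop the factorials and keep only the terms with $t_i\le q$ and $\theta t_ia_i\le q^2$ for all $i$. The two-sided estimate of Lemma 4 applies to these terms, and the sum then factors over $i$.

For $u=\theta t$, the part removed from $\gamma_k(u)$ is at most

$$e^{-q^2/2}\gamma_k(u/2)\le2^{k+3}e^{-q^2/2}u^{-k-1}.$$

The terms with $t>q$ make up an $O(q^{-2})$ fraction of $\mu_k$. Since $k\le q$, each factor is at least $(1-O(1/q))\mu_{\kappa_i}$. This proves the lower bound.

**Values seen once.** Draw $\sum_i\kappa_i$ rows in order, without replacement. The probability that they show a prescribed pattern of equalities, with blocks of sizes $\kappa_i$, is

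$$\pi(\kappa)=\Phi(\kappa)\prod_i\kappa_i!\big/(N)_{\sum_i\kappa_i}.$$

Let $\kappa$ list the sample frequencies that are at least $2$, and let $\mathbf k$ be the full list. Draw the rows for $\kappa$ first. The remaining $f_1$ rows spoil the pattern only if one of them joins a block or two of them share a new value. Hence

$$0\le\pi(\kappa)-\pi(\mathbf k)\le n\sum_i\pi(\kappa+e_i)+n^2\pi(\kappa,2),$$

where $\kappa+e_i$ increases the $i$th entry by one and $(\kappa,2)$ appends a $2$. By the case already proved, the inequality $\mu_{k+1}\le\mu_k/\theta$ for $k\ge2$, and (8),

$$\frac{\pi(\kappa+e_i)}{\pi(\kappa)}=O\Big(\frac n{\theta N}\Big)=O\Big(\frac nB\Big),\qquad\frac{\pi(\kappa,2)}{\pi(\kappa)}=O\Big(\frac y{\theta^3N^2}\Big)=O\Big(\frac1B\Big).$$

So $\pi(\mathbf k)=(1-O(n^3/B))\pi(\kappa)$, that is,

$$\Phi(\mathbf k)=\big(1-O(n^3/B)\big)(N-n+f_1)_{f_1}\Phi(\kappa).$$

The falling factorial is $N^{f_1}(1+O(n^2/N))$. This proves (14) for $\mathbf k$. ∎

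### 7.6 Proof of Theorem 1

If $N\le Q^5$, apply Proposition 2 to every $D$. Otherwise, use (5) for $d\le D\le Q$ and output $0$ for $D<d$. For $D\ge N-Q$, use (6) with Proposition 2. The terms of (6) are nonnegative, so relative accuracy is preserved.

Divide the remaining range into $O(q\log N)$ intervals, on each of which both $D$ and $M$ vary by a factor of at most $1+1/q$. We show that (9) is almost constant on each interval.

Since $I$ is concave and $I(0)=0$, the quantity $\eta=vI'(v)/I(v)$ at $v=\theta D$ lies in $[0,1]$. Differentiating (7) gives

$$\mathrm d\log\theta=\frac{\eta\,\mathrm d\log D-\mathrm d\log M}{2-\eta}.$$

The derivative of $\log y$ in $\log v$ is $h(v)\le1$. For $k\ge2$, the derivative of $\log\sum_ty^t/t^{k+1}$ in $\log y$ is at most $\pi^2/6$. Thus $\log\mu_k$ varies by $O(k/q)$ on an interval, and the product in (9) varies by a factor $1+O(n/q)$.

Evaluate (9) at one point of each interval. It suffices to find $\theta$ to relative precision $1/q$, by bisection and quadrature, and to keep $q$ terms of each series. The total relative error is $O(n/q)$, which is at most $\varepsilon$ when $C_0$ is large. There are polynomially many calls to Proposition 2, and we divide $\delta$ equally among them. ∎

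### 7.7 Proof of Theorem 2

Let the true profile be $F$, with NDV $D$. For a candidate $D'$, put

$$D_*=\max\{D,D'\},\qquad\rho=\sqrt N/D_*,\qquad\Delta=5D_*\rho^{r/4}.$$

Call $D'$ *bad* if $|D'-D|>2\Delta$. A candidate that is not bad satisfies both claimed inequalities, because $D\le D_*\le N$. Fix a bad $D'$, and note that then $\rho<1$.

**A test.** We use the smoothed estimator of Orlitsky, Suresh and Wu [14]. Let $t=(1-r)/r$, and let $Y$ be Poisson with mean $\lambda=\frac r2\log(1/\rho)$. Put

$$u(k)=(-t)^k\,\mathbb P(Y\ge k),\qquad T(f)=\sum_{k\ge1}f_k\,(1-u(k)).$$

Since $u(0)=1$, under Bernoulli sampling $T$ is a sum of independent terms, one for each value in the column. For a value of frequency $j\ge1$,

$$\mathbb E\,u(\mathrm{Bin}(j,r))=(1-r)^j\,\mathbb E\Big[(-1)^Y\binom{j-1}Y\Big]=(1-r)^je^{-\lambda}\mathcal L_{j-1}(\lambda).$$

Here $\mathcal L_{j-1}$ is the Laguerre polynomial, and $|\mathcal L_{j-1}(\lambda)|\le e^{\lambda/2}$ [17, (7.21.3)]. On every column with at most $D_*$ values, the bias of $T$ is therefore at most $D_*\rho^{r/4}$.

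Also, $|u(k)|\le\mathbb E\max\{1,t\}^Y\le e^{\lambda t}=\rho^{-(1-r)/2}$. By Hoeffding's inequality [11], $T$ deviates from its mean by more than $4D_*\rho^{r/2}$ with probability at most $2e^{-8\sqrt N}$. By Fact 3, under our sampling $T$ is within $\Delta$ of the NDV of any such column, except with probability $\delta=2(N+1)e^{-8\sqrt N}$.

**Comparison with the likelihood.** Let $A=\{f:|T(f)-D|\le\Delta\}$. Then $\mathbb P(f\notin A\mid F)\le\delta$. Since $D'$ is bad, we also have $\sum_{f\in A}L_N(D';f)\le\delta$.

If $D'$ is an approximate MLE for $f$, then

$$\mathbb P(f\mid F)\le p(N)L_N(D;f)\le2p(N)L_N(D';f).$$

So $D'$ is an approximate MLE with probability at most $\delta+2p(N)\delta$. Summing over all bad candidates gives at most $12N^2e^{-5\sqrt N}\le e^{-\sqrt N}$. ∎

### 7.8 Proof of Theorem 3

Sufficiency in (a) follows from Theorem 2. In the rest of the proof, constants may depend on $r_0$.

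Let $D=O(\sqrt N)$. A sample from $\mathbf C_D$ has $s\le D-1$ values seen once and one value seen $n-s$ times. Let

$$H_m=\binom ms\frac{(n)_s(N-n)_{m-s}}{(N)_m}$$

be the probability that exactly $s$ of $m$ given rows are sampled.

A column with $D'$ values can produce this profile only if some value is sampled $n-s$ times. That value has frequency $N-m\ge n-s$ for some $m\ge D'-1$. At most $p(m)$ profiles contain this frequency, and each contains it at most $N/(n-s)=O(1)$ times. Moreover, $H_m\le e^{-rm/8}$ for $m\ge2s/r$, by the Chernoff bound for sampling without replacement [11]. Using $\mathbf C_{D'}$ for the lower bound, we obtain

$$H_{D'-1}\le p(N,D')L(D')\le O(1)\sum_{m\ge D'-1}p(m)H_m\le e^{O(\sqrt{s+1})}.\tag{16}$$

**Part (b).** Here $d=s+1$ is bounded and $H_s\to r_0^s$. Since $p(N,d)\le N^{d-1}$, we get $L(d)=\Omega(N^{1-d})$.

For $d<D'\le N/2$, we have $p(N,D')\ge\bar p(\lceil N/2\rceil,d+1)=\Omega(N^d)$, so $L(D')=O(N^{-d})$. For $D'>N/2$, the sum in (16) is $e^{-\Omega(N)}$. For $D'<d$, the likelihood is zero. Thus $d$ is the only approximate MLE when $N$ is large.

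**Necessity in (a).** Suppose $D_N\le A\sqrt N$ along a subsequence, for a constant $A$. Take the column $\mathbf C_D$ with $D=\lceil A\sqrt N\rceil$.

For $D/2\le D'\le2D$, the parameters (7) of $(N,D')$ satisfy $B=\Theta(\sqrt N)$, $\theta=O(N^{-1/2})$ and $\theta D'=O(1)$. Lemma 4 with $(a,b)=(-1,1)$ gives a constant $c=c(A)>0$ such that, for large $N$,

$$p(N,D'-1)/p(N,D')\le e^{-c}.\tag{17}$$

With probability tending to $1$, we have $s=r_0D+o(D)$. Fix $0<\gamma<(1-r_0)/2$ and let $D_0=\lceil(1-\gamma)D\rceil$. For $m=O(\sqrt N)$, the probability $H_m$ is within a constant factor of $\binom msr_0^s(1-r_0)^{m-s}$. Stirling's formula then gives $H_{D_0-1}\ge\exp(-C\gamma^2D-o(D))$, where $C$ depends only on $r_0$.

By (16) and (17), every $D'\in[(1-\gamma/2)D,\,2D]$ satisfies

$$L(D')/L(D_0)\le\exp\big(C\gamma^2D-c\gamma D/2+o(D)\big).$$

If $\gamma<c/(2C)$, this tends to $0$. With probability tending to $1$, no approximate MLE lies in that interval, so the ratio error stays bounded away from $1$. ∎

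### 7.9 Proof of Proposition 6

Let $\mathcal E$ consist of the profiles with $f_2\ge r^2N/4$ and $f_k=0$ for all $k\ge3$. If every value occurs twice, then $f_2\sim\mathrm{Bin}(N/2,r^2)$ under Bernoulli sampling. The Chernoff bound and Fact 3 give the first claim.

A column that can produce a profile in $\mathcal E$ has $D\ge r^2N/4$ and $N-D\ge r^2N/4$. For such $D$, we have $p(N,D)\ge p(\lceil r^2N/4\rceil)=e^{\Omega(\sqrt N)}$.

There is a constant $c=c(r_0)>0$ with $\mathbb P(\mathrm{Bin}(j,r)\le2)\le e^{-cj}$ for all $j\ge3$ and large $N$. At most $(N+1)p(m)$ profiles have exactly $m$ rows in values of frequency at least $3$. By Fact 3,

$$\sum_F\mathbb P(\mathcal E\mid F)\le(N+1)^2\sum_{m\ge0}p(m)e^{-cm}=O(N^2).$$

Dividing by $p(N,D)$ proves the second claim. ∎

### 7.10 Proof of Proposition 7

Let $T$ be the given estimator, run independently of $\hat F$ given $f$. The joint probability of $f$ and $\hat F=F'$ is

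$$\frac{\mathbb P(f\mid F)\,\mathbb P(f\mid F')}{\sum_{F''}\mathbb P(f\mid F'')}\le\mathbb P(f\mid F').$$

Summing over $f$ and $F'$ gives $\mathbb P(|T-\Psi(\hat F)|>\Delta)\le p(N)\delta$. We also have $\mathbb P(|T-\Psi(F)|>\Delta)\le\delta$. The triangle inequality completes the proof. ∎
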